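\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Tight Bounds on the Number of Rounds for Private Empirical Risk Minimization and Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of interaction are needed to minimize a convex loss under local differential privacy in high dimension. For $G$-Lipschitz losses on a ball of diameter $D$ in $\R^d$, every $T$-round protocol has excess loss $\Omega(GD/T)$ unless it has $\exp(\Omega(d/T^3))/T$ users. Smoothing and acceleration match this bound, so accuracy $\alpha$ takes $\Theta(GD/\alpha)$ rounds. Nothing is assumed about what the users compute. Earlier lower bounds of this generality ruled out only a single round.

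The same bound holds for central-model algorithms that read the data through noisy sums of arbitrary per-sample statistics. It also holds for non-private protocols with bounded messages, where it removes the structural assumption from the lower bound of Arjevani and Shamir. We give corresponding bounds for strongly convex and for smooth losses. Finally, we show that even the hinge loss of a linear classifier needs polynomially many rounds when there are polynomially many locally private users.
\end{abstract}

\section{Introduction}

Most optimizers that satisfy differential privacy \cite{dmns06} are iterative. They publish a point, collect a noisy summary of what the data say about it, and repeat. Each repetition spends privacy budget, and it costs a round of communication when the data stay with their owners. This paper asks how many repetitions are needed.

Let $\{f(\cdot,x)\}_{x\in\Xi}$ be convex losses on a closed convex set $\K\subset\R^d$, and let user $i\in[N]$ hold $x_i\in\Xi$. Empirical Risk Minimization (ERM) and Stochastic Convex Optimization (SCO) ask for an approximate minimizer over $\K$ of
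\[
\widehat F(\omega)=\frac1N\sum_{i=1}^N f(\omega,x_i)
\qquad\text{and}\qquad
F(\omega)=\E_{x\sim\mathcal P}f(\omega,x)
\]
respectively. In SCO the $x_i$ are independent samples from an unknown distribution $\mathcal P$. For the discussion below, the Lipschitz constant and the diameter are $1$, and $\alpha$ is the target excess loss.

The optimal error is known both in the central model, which has a trusted curator \cite{bst14,bftt19}, and in the local model, which has none \cite{djw13}. In the central model, Kulkarni, Lee and Liu \cite{kll21} showed that fewer steps give faster algorithms. Their private meta algorithm takes $T$ noisy steps on batches of size about $N/\sqrt T$, and they reduce $T$ from $1/\alpha^2$ to $d^{1/4}/\alpha$ by convolution and acceleration. Carmon et al.\ \cite{cjj23} improved the gradient complexity further using about $d^{1/3}/\alpha^{2/3}$ outer steps. If each sample may do more than evaluate a gradient, then Moreau smoothing, which \cite{bftt19} used for private SCO, combines with acceleration to give $T=O(1/\alpha)$ in every dimension. One may hope that richer statistics, such as Hessians or sketches of the whole loss, reduce $T$ much further.

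In the local model this question was raised by Smith, Thakurta and Upadhyay \cite{stu17}. They gave a one-round protocol with exponentially many users in $d$, and a lower bound for algorithms that inspect the loss only near their query points. Following Daniely and Feldman \cite{df19}, Dagan and Feldman \cite{df20} proved an exponential lower bound for all one-round protocols. To our knowledge, it remained possible that two rounds and polynomially many users suffice for every convex Lipschitz loss.

The known bounds for many rounds all restrict what the algorithm may compute (Table~\ref{tab:lower}). These restrictions can change the answer. Gradient queries need $\Omega(1/\alpha^2)$ rounds in high dimension \cite{nem94,bjl19}, yet users who know their own losses can finish in $O(1/\alpha)$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Algorithms covered & Rounds \\ \hline
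\cite{nem94,bjl19} & gradient queries & $\Omega(1/\alpha^2)$ \\ \hline
\cite{as15} & distributed methods with a span-type restriction & $\Omega(1/\alpha)$ \\ \hline
\cite{stu17} & neighborhood queries & $\Omega(\log(1/\alpha))$ \\ \hline
\cite{df20} & all locally private protocols & at least $2$ \\ \hline
This paper & all locally private, noisy-sum or bounded-message protocols & $\Theta(1/\alpha)$ \\ \hline
\end{tabular}
\caption{Rounds needed for convex Lipschitz losses in high dimension, with polynomially many queries or users.}
\label{tab:lower}
\end{table}

\subsection{Our Contributions}

We treat three kinds of protocols, defined formally in Section~\ref{sec:prel}. Each has a \emph{size} $W$.
\begin{itemize}
\item \emph{Locally private protocols.} The entire transcript is $(\eps,\delta)$-differentially private, with $\delta\le 1/(100N)$. A user may speak in every round. Here $W=N(2+\eps)$.
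\item \emph{Noisy-sum algorithms.} Each round releases a sum of per-sample vectors of norm at most one, plus Gaussian noise of standard deviation $\sigma$ per coordinate. The vectors are arbitrary and may have any dimension. This includes the meta algorithm of \cite{kll21}. Here $W=N(2+1/\sigma)$.
\item \emph{Bounded-message protocols.} Each user sends $b$ bits per round, and no privacy is required. Here $W=N(2+b)$.
\end{itemize}

\begin{theorem}[General losses]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $T\ge1$ and $d\ge CT^3\log(WT)$. For each class below there are a ball $\K\subset\R^d$ and a finite family of losses in the class on which every $T$-round protocol of size at most $W$ has worst-case expected excess loss at least
\begin{enumerate}
\item $c\,GD/T$, for convex $G$-Lipschitz losses and $\K$ of diameter $D$;
\item $c\,G^2/(\mu T^2)$, for $\mu$-strongly convex $G$-Lipschitz losses;
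\item $c\,\beta D^2/T^2$, for convex $\beta$-smooth losses and $\K$ of diameter $D$.
\end{enumerate}
Each bound holds for both ERM and SCO.
\end{theorem}

Standard methods match the first and third bounds up to constants, and the second up to logarithmic factors (Theorem~\ref{thm:upper}). We note three consequences for convex Lipschitz losses with $G=D=1$.

First, a locally private protocol with $\eps\le1$ and polynomially many users needs
\[
\Omega\left(\min\left\{\frac1\alpha,\ \Big(\frac{d}{\log(d/\alpha)}\Big)^{1/3}\right\}\right)
\]
rounds. This is tight whenever the first term is the smaller one. For any fixed number of rounds and a small enough constant $\alpha$, it needs $e^{\Omega(d)}$ users, so the exponential dependence in \cite{stu17} persists.

Second, suppose $d$ is at least a large constant times $(\eps N)^{6/5}\log N$. Then a noisy-sum algorithm with $\sigma\ge1$ needs $\Omega(\eps N/\sqrt{d\log(1/\delta)})$ steps to reach the optimal central rate for ERM. This is tight, and no choice of smoothing or per-sample statistic improves it.

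Third, two machines that each hold one convex function need $\Omega(1/\alpha)$ rounds to minimize the average, when $d$ is at least a large constant times $\alpha^{-3}\log(1/\alpha)$. This holds even with messages of $\exp(c'\alpha^3d)$ bits, for an absolute constant $c'>0$. Arjevani and Shamir \cite{as15} proved this rate under a structural assumption on the machines' computations.

The losses in Theorem~\ref{thm:main} are explicit, but their description has length polynomial in $W$ and $T$. Our second result shows that many rounds are needed even when each user holds one labeled vector.

\begin{theorem}[Linear models]\label{thm:linear}
For every integer $A\ge1$ and every sufficiently small $\alpha>0$ there is a margin $\gamma\in[\alpha,1]$ with the following property. Let $d\ge1/\alpha$, and consider the hinge loss
\[
f(\omega,(z,y))=\max\{0,\gamma-y\ip{z}{\omega}\},\qquad \|\omega\|,\|z\|\le1,\quad y\in\{\pm1\}.
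\]
Take any locally private protocol with $\eps\le1$, at most $\alpha^{-A}$ users and at most $\alpha^{-1/(80A)}$ rounds. On some distribution that is separable with margin $\gamma$, its output $\omega$ has expected excess loss greater than $\alpha$, and the expectation of $\Pr[y\ip z\omega\le0]$ is greater than $\alpha$.
\end{theorem}

Thus polylogarithmically many rounds and polynomially many users do not suffice to train a support vector machine, or to properly learn a large-margin halfspace.

Some questions remain. We do not determine the right exponent of $d$ when $d\ll\alpha^{-3}$, or the right exponent in Theorem~\ref{thm:linear}. That theorem does not cover improper learners. Our bounds also do not apply to a curator with unrestricted access to the data.

\subsection{Our Techniques}

We hide a sequence of secrets $s_0,\dots,s_k$ in the minimizer, with only $s_0$ public. A user holds \emph{links}. Link $j$ reveals $s_j$ to anyone who knows $s_{j-1}$, but it looks like noise to any low-information message chosen without knowing either secret. No user holds two consecutive links, so the protocol learns at most one new secret per round. We prove this by comparing the transcript with an ideal process that turns on the links one round at a time. The likelihood ratio telescopes, which lets us handle users who keep state and speak many times.

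It remains to make every approximate minimizer reveal $s_k$. A convex program can interpolate between secrets, and an encoding that loses a constant factor at each link gives only $\log(1/\alpha)$ rounds. We need the loss per link to be $O(1/k)$.

For general losses, a link is a large random table $h$ with one planted entry $h(s_{j-1})=s_j$. We encode the indices by nearly orthogonal vectors and write one linear constraint for \emph{every} entry. A user cannot tell which constraint matters. With a slack proportional to the largest inner product in the code, the intended solution satisfies all of them. The planted constraints still carry its signal from each block of coordinates to the next.

For linear models, a user holds only one constraint. The informative constraints then appear as a rare pattern on hidden coordinates. A Reed--Solomon code makes this pattern invisible to all low-degree statistics.

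\subsection{Related Work}

The sequential structure is that of pointer chasing \cite{nw93}. Joseph et al.\ \cite{jmnr19,jmr20} used pointer problems to separate models of local privacy, for tasks that are not convex optimization. Assadi, Karpov and Zhang \cite{akz19} proved round lower bounds for exact linear programming in low dimension.

Splitting a chain into odd and even links is taken from \cite{as15}, and giving the links a small slack is taken from Woodworth and Srebro \cite{ws16}. Hiding a planted structure by matching low-degree moments is standard for statistical queries \cite{dks17} and underlies \cite{df20}. Lemma~\ref{lem:bounded} follows the idea of the conversion from approximate to pure local privacy in \cite{bns18}. Menart and Nikolov \cite{mn25} study a different resource, the number of gradients read through a private oracle.

\subsection*{Road map}
Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:meta} proves a general lower bound for chains of links. Sections~\ref{sec:general} and~\ref{sec:linear} apply it to general losses and to linear models. Appendix~\ref{app:bounded} proves Lemma~\ref{lem:bounded}.

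\section{Preliminaries}\label{sec:prel}

Norms are Euclidean unless marked otherwise, logarithms are natural, and $(u)_+=\max\{u,0\}$.

\subsection{Convex Optimization}

The excess loss of $\omega$ is its objective value minus the minimum over $\K$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. It is $\mu$-strongly convex if it stays convex after subtracting $\frac\mu2\|\omega\|^2$. The next two results are used only for the upper bounds.

\begin{fact}[Moreau envelope]\label{fact:moreau}
Let $f$ be convex and $G$-Lipschitz on $\K$, and let $f_\lambda(\omega)=\min_{v\in\K}\{f(v)+\|v-\omega\|^2/(2\lambda)\}$. Then $f_\lambda$ is convex and $(1/\lambda)$-smooth. On $\K$ we have $\|\nabla f_\lambda\|\le G$ and $f-\lambda G^2/2\le f_\lambda\le f$. If $f$ is $\mu$-strongly convex, then $f_\lambda$ is $\mu/(1+\lambda\mu)$-strongly convex.
\end{fact}

\begin{theorem}[AC-SA \cite{lan12,gl13}]\label{thm:acsa}
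Consider a convex $\beta$-smooth function on a closed convex set of diameter $D$, with unbiased gradient estimates of variance at most $V$. Then $T$ estimates suffice for expected error $O(\beta D^2/T^2+D\sqrt{V/T})$. If the function is $\mu$-strongly convex and the initial error is at most $\Delta$, then $O(\sqrt{\beta/\mu}\,\log(2+\Delta/\alpha)+V/(\mu\alpha))$ estimates suffice for expected error $\alpha$.
\end{theorem}

\subsection{Differential Privacy and Protocols}

\begin{definition}[Differential privacy]
A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal M(S)\in E]\le e^\eps\Pr[\mathcal M(S')\in E]+\delta$ for all events $E$ and all data sets $S,S'$ that differ in one entry.
\end{definition}

\begin{fact}[\cite{bs16}]\label{fact:gauss}
Answer $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with noise $\mathcal N(0,\sigma^2I)$, and let $\rho=T\Delta^2/(2\sigma^2)$. The answers are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.
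\end{fact}

In a \emph{$T$-round protocol}, the transcript $\pi_0$ consists of the server's random coins. In round $t$ all users simultaneously send messages, which are appended to $\pi_{t-1}$ to form $\pi_t$. A message may depend on $\pi_{t-1}$ and on the user's datum and private coins. It may be empty. The output is a function of $\pi_T$.

The protocol is \emph{locally private} if $S\mapsto\pi_T$ is $(\eps,\delta)$-differentially private with $\delta\le1/(100N)$. It has \emph{$b$-bit messages} if every message lies in a fixed set of size $2^b$.

In round $t$ of a \emph{noisy-sum algorithm}, the analyst uses its coins and the earlier answers to choose maps $\phi_{t,1},\dots,\phi_{t,N}$ from $\Xi$ to the unit ball of some Euclidean space. It receives $\sum_i\phi_{t,i}(x_i)+\mathcal N(0,\sigma^2I)$. Minibatches correspond to setting some of the maps to zero.

For a transcript $\pi_t$ and a datum $x$, define the likelihood
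\[
L_i^t(x)=\prod_{\tau\le t}\Pr[\text{user $i$ sends its recorded message in round }\tau\mid x_i=x,\ \pi_{\tau-1}],
\qquad L_i^0=1.
\]
The users have independent coins, so given the data and $\pi_0$, the probability of $\pi_t$ is $\prod_iL_i^t(x_i)$. We write the proofs for discrete messages. In our lower bounds $\Xi$ is finite, so the general case follows by taking densities with respect to the sum of the finitely many conditional laws.

\begin{definition}[Bounded protocol]
A protocol is \emph{$B$-bounded} if $L_i^t(x)\le B\,L_i^t(x')$ for all $i,t,x,x'$ and all transcripts.
\end{definition}

\begin{lemma}\label{lem:bounded}
Let $\Xi$ be finite. A $T$-round protocol of any of the three kinds, with size $W$, can be simulated by a $B$-bounded $T$-round protocol with $\log B\le8TW^2$. On every data set the two outputs are within total variation distance $3/100$. In the locally private case one can take $B=100N(T+1)e^{\eps+1}$.
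\end{lemma}

\section{A Meta Lower Bound for Interactive Protocols}\label{sec:meta}

\begin{definition}[Link]
Let $\Sigma$ and $\Omega$ be finite sets, and let $U$ be uniform on $\Omega$. A \emph{link} is a family $\{P_{s,s'}\}_{s,s'\in\Sigma}$ of distributions on $\Omega$. It is \emph{$(B,\eta)$-hiding} if every $\psi:\Omega\to[0,B]$ with $\E_U\psi=1$ satisfies
\[
\E_{s,s'}\Big|\E_{P_{s,s'}}\psi-1\Big|\le\eta ,
\]
where $s,s'$ are independent and uniform in $\Sigma$.
\end{definition}

\begin{definition}[Chain]
In a \emph{chain of length $k$}, the secret $s_0\in\Sigma$ is fixed and $s_1,\dots,s_k$ are independent and uniform in $\Sigma$. User $i$ has a fixed set $J_i\subset[k]$ with no two consecutive elements. Its datum is a fixed function of $(y_{i,j})_{j\in J_i}$. Given the secrets, all the $y_{i,j}$ are independent and $y_{i,j}\sim P_{s_{j-1},s_j}$.
\end{definition}

\begin{theorem}\label{thm:meta}
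Run a $B$-bounded protocol with $T=k-1$ rounds on a chain of length $k$ whose link is $(B,\eta)$-hiding. Then the joint law of the secrets and $\pi_T$ is within total variation distance $NT\eta$ of a law under which $s_k$ is uniform and independent of $\pi_T$.
\end{theorem}

\begin{proof}
Fix the secrets. Let $\mathbb E_i^t$ denote expectation over the datum of user $i$ when $y_{i,j}\sim P_{s_{j-1},s_j}$ for $j\le t$ and $y_{i,j}\sim U$ for $j>t$. This operator depends only on $s_0,\dots,s_t$. Under the true law $P$, the probability of $\pi_T$ given the secrets and $\pi_0$ is $\prod_i\mathbb E_i^{k}L_i^T$.

Define a second law $Q$. The secrets and $\pi_0$ are drawn as before. In round $t$ the users draw their messages independently, and user $i$ sends a given message with probability
\[
\mathbb E_i^tL_i^t\,\big/\,\mathbb E_i^tL_i^{t-1}.
\]
These numbers sum to one over the message. By $B$-boundedness, each $L_i^t$ is either identically zero or everywhere positive, so no denominator vanishes on the support of $Q$. Under $Q$, the conditional law of $\pi_t$ given all the secrets depends only on $s_0,\dots,s_t$. In particular $s_k$ is independent of $\pi_T$.

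Since $L_i^0=1$ and $k=T+1$, regrouping the factors gives, on the support of $Q$,
\[
\frac PQ=\prod_{i=1}^N\prod_{t=1}^T\Lambda_{i,t},
\qquad
\Lambda_{i,t}=\frac{\mathbb E_i^{t+1}L_i^t}{\mathbb E_i^{t}L_i^t}.
\]
We claim that $\E_Q|\Lambda_{i,t}-1|\le\eta$. If $t+1\notin J_i$, then $\Lambda_{i,t}=1$. Otherwise define
\[
\psi(y)=\mathbb E_i^t\big[L_i^t\mid y_{i,t+1}=y\big]\,\big/\,\mathbb E_i^tL_i^t .
\]
Then $0\le\psi\le B$ and $\E_U\psi=1$, and $\Lambda_{i,t}$ is the mean of $\psi$ under $P_{s_t,s_{t+1}}$.

In this case $t\notin J_i$, so $\mathbb E_i^t=\mathbb E_i^{t-1}$. Hence $\psi$ is determined by $s_0,\dots,s_{t-1}$, the transcript $\pi_{t-1}$, and the message of user $i$ in round $t$. Under $Q$, that transcript and that message are generated using only $s_0,\dots,s_{t-1}$. So $\psi$ is independent of $(s_t,s_{t+1})$, and the claim follows from the hiding property.

For nonnegative numbers we have $(1-\prod\Lambda_{i,t})_+\le\sum(1-\Lambda_{i,t})_+$. The total variation distance is therefore $\E_Q(1-P/Q)_+\le NT\eta$.
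\end{proof}

Combining this theorem with Lemma~\ref{lem:bounded} gives the form that we use.

\begin{corollary}\label{cor:guess}
Run a protocol of any of the three kinds for $T=k-1$ rounds on a chain of length $k$. Suppose the link is $(B,\eta)$-hiding, with $B$ as in Lemma~\ref{lem:bounded}. Assign to each output $\omega$ a set $\mathcal L(\omega)\subset\Sigma$ of size at most $\rho|\Sigma|$. Then
\[
\Pr[s_k\in\mathcal L(\omega)]\le\rho+NT\eta+3/100 .
\]
\end{corollary}

\section{General Convex Losses}\label{sec:general}

\subsection{The Hard Instance}

Let $\Sigma=[M]$, and let $\Omega$ be the set of tables $h:[M]\to[M]$. The \emph{table link} $P_{s,s'}$ is uniform on the tables with $h(s)=s'$.

\begin{lemma}\label{lem:table}
The table link is $(B,\sqrt{2\log B/M})$-hiding for every $B\ge1$.
\end{lemma}

\begin{proof}
Let $\nu$ have density $\psi$ with respect to $U$, so that $\mathrm{KL}(\nu\|U)\le\log B$. Let $\nu_s$ be the law of $h(s)$ under $\nu$, and let $u$ be uniform on $[M]$. Since $U$ is a product measure, $\sum_s\mathrm{KL}(\nu_s\|u)\le\log B$. The mean of $\psi$ under $P_{s,s'}$ is $M\nu_s(s')$. By the inequalities of Pinsker and Jensen,
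\[
\E_{s,s'}|M\nu_s(s')-1|=\E_s\|\nu_s-u\|_1\le\sqrt{2\log B/M}.\qedhere
\]
\end{proof}

Set
\[
k=T+1,\qquad a=\frac1{\sqrt{k+1}},\qquad \kappa=\frac{a^2}{16},\qquad
M=\lceil(20Wk)^4\rceil,\qquad m=\lceil4\kappa^{-2}\log M\rceil .
\]
Fix unit vectors $c_1,\dots,c_M\in\R^m$ with $|\ip{c_u}{c_v}|\le\kappa$ for $u\ne v$. They exist because random vectors in $\{\pm m^{-1/2}\}^m$ fail with probability less than $M^2e^{-\kappa^2m/2}\le1$.

We work in the unit ball of $\R^{(k+1)m}$ and write $\omega=(\omega_0,\dots,\omega_k)$ with $\omega_j\in\R^m$. The dimension is $O(T^3\log(WT))$, and the losses below ignore any further coordinates. Let $s_0=1$. For a table $h$ and $j\in[k]$, define
\[
g_0(\omega)=\big(a-\ip{c_1}{\omega_0}\big)_+,\qquad
g_j(\omega;h)=\max_{u\in[M]}\big(\ip{c_u}{\omega_{j-1}}-\ip{c_{h(u)}}{\omega_j}-2\kappa a\big)_+ .
\]
A datum $x$ consists of a parity and one table $h_j$ for each $j\in[k]$ of that parity. Its loss is
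\[
f(\omega,x)=\Big(\frac12\sum_{j}g_j(\omega;h_j)^2\Big)^{1/2},
\]
where the sum is over the $j\in\{0,\dots,k\}$ of that parity.

Each $g_j$ is nonnegative and convex, so $f(\cdot,x)$ is convex. Each $g_j$ is $\sqrt2$-Lipschitz, and terms of the same parity use disjoint blocks. Hence $f(\cdot,x)$ is $1$-Lipschitz.

Given the secrets, each table $h_j$ is drawn independently from $P_{s_{j-1},s_j}$. For SCO the parity is uniformly random, and this defines $\mathcal P$. For ERM we give $\lfloor N/2\rfloor$ users one parity and the rest the other. In both cases we write $F$ for the objective, in which each parity has weight at least $1/3$. Conditioned on the parities, the data form a chain of length $k$.

\subsection{The Lower Bound}

\begin{lemma}\label{lem:zero}
The unit vector $\omega^*=a\,(c_{s_0},\dots,c_{s_k})$ satisfies $f(\omega^*,x)=0$ for every datum drawn as above.
\end{lemma}

\begin{proof}
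Clearly $g_0(\omega^*)=0$. In $g_j$, the expression for $u=s_{j-1}$ equals $a-a-2\kappa a<0$. For any other $u$ it is at most $\kappa a+\kappa a-2\kappa a=0$.
\end{proof}

For $\|\omega\|\le1$, let $\mathcal L(\omega)=\{u\in[M]:\ip{c_u}{\omega_k}\ge a/2\}$.

\begin{lemma}\label{lem:sound}
We have $|\mathcal L(\omega)|\le6(k+1)$. If $s_k\notin\mathcal L(\omega)$, then $F(\omega)\ge\frac1{12(k+1)}$.
\end{lemma}

\begin{proof}
Let $r=|\mathcal L(\omega)|$, and assume $r\ge1$. Then
\[
\frac{ra}2\le\Big\|\sum_{u\in\mathcal L(\omega)}c_u\Big\|\le\sqrt{r+\kappa r^2}.
\]
So $1/r\ge a^2/4-\kappa=3a^2/16$, which gives the first claim.

For the second, put $t_j=\ip{c_{s_j}}{\omega_j}$. Let $v_0=(a-t_0)_+$ and $v_j=(t_{j-1}-t_j-2\kappa a)_+$ for $j\in[k]$. Taking $u=s_{j-1}$ shows that $g_j\ge v_j$ for every table that can be drawn. If $t_k<a/2$, then
\[
\sum_{j=0}^kv_j\ \ge\ a-t_k-2k\kappa a\ \ge\ \frac{3a}8 ,
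\]
and so $\|v\|\ge3/(8(k+1))$ by Cauchy--Schwarz. Therefore
\[
F(\omega)\ge\frac{\|v_{\rm odd}\|+\|v_{\rm even}\|}{3\sqrt2}\ge\frac{\|v\|}{3\sqrt2}\ge\frac1{12(k+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:bounded} and~\ref{lem:table}, Corollary~\ref{cor:guess} applies with $\eta=4W\sqrt{T/M}$ once we condition on the parities. Since $N\le W/2$,
\[
NT\eta\le\frac{2W^2T^{3/2}}{\sqrt M}\le\frac1{200},
\qquad
\rho=\frac{6(k+1)}M\le\frac1{200}.
\]
Hence the output $\omega$ satisfies $s_k\notin\mathcal L(\omega)$ with probability at least $0.96$. By Lemma~\ref{lem:sound},
\begin{equation}\label{eq:gap}
\E F(\omega)\ge\Delta:=\frac1{14(k+1)} .
\end{equation}
The expectation includes the random instance. So each bound below holds for some fixed distribution in SCO and for some fixed data set in ERM.

\emph{Convex losses.} By Lemma~\ref{lem:zero}, $\min F=0$. Rescaling the domain and the values turns \eqref{eq:gap} into $\Omega(GD/T)$.

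\emph{Strongly convex losses.} Add $\frac\Delta2\|\omega\|^2$ to every loss. The data are unchanged, so \eqref{eq:gap} holds for any protocol run on the new problem. The new minimum is at most $\Delta/2$, so the expected excess loss is at least $\Delta/2$. The new losses have $G=2$ and $\mu=\Delta$, and thus $\Delta/2=\Delta^2G^2/(8\mu)$. This identity is preserved by rescaling, which gives $\Omega(G^2/(\mu T^2))$ for all $G$ and $\mu$.

\emph{Smooth losses.} Let $Z_x$ be the zero set of $f(\cdot,x)$. It is closed and convex. It contains $0$ for odd parity and $(ac_1,0,\dots,0)$ for even parity. The loss $\frac12\mathrm{dist}(\omega,Z_x)^2$ is convex and $1$-smooth, and it vanishes at $\omega^*$ for every datum drawn. It is at least $\frac12f(\omega,x)^2$, because $f(\cdot,x)$ is $1$-Lipschitz. By Jensen's inequality and \eqref{eq:gap}, the expected excess loss is at least $\Delta^2/2$. Rescaling gives $\Omega(\beta D^2/T^2)$.
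\end{proof}

\subsection{Matching Upper Bounds}

The next theorem is a direct combination of known tools. We include it to show that Theorem~\ref{thm:main} is tight.

\begin{theorem}\label{thm:upper}
Let $\eps\le1$, $\delta\le1/(100N)$ and $T\le N$. For convex $G$-Lipschitz losses on a set of diameter $D$, there are a $T$-round locally private protocol for SCO and a $T$-round $(\eps,\delta)$-differentially private noisy-sum algorithm for ERM with expected excess losses\[
O\Big(\frac{GD}T+\frac{GD\sqrt{d\log(1/\delta)}}{\eps\sqrt N}\Big)
\qquad\text{and}\qquad
O\Big(\frac{GD}T+\frac{GD\sqrt{d\log(1/\delta)}}{\eps N}\Big)
\]
respectively. If the losses are also $\beta$-smooth, then $GD/T$ may be replaced by $\beta D^2/T^2$. If they are $\mu$-strongly convex and $\alpha\le G^2/(2\mu)$, then polynomially many users and $O\big(\frac G{\sqrt{\mu\alpha}}\log\frac{G^2}{\mu\alpha}\big)$ rounds suffice for excess loss $\alpha$.
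\end{theorem}

\begin{proof}
Run AC-SA on the average of the envelopes $f_\lambda(\cdot,x)$, with $\lambda=D/(GT)$. By Fact~\ref{fact:moreau} and Theorem~\ref{thm:acsa}, the error is $O(GD/T+D\sqrt{V/T})$.

In the local model, each round uses $\lfloor N/T\rfloor$ new users, who send their envelope gradients with Gaussian noise. By Fact~\ref{fact:gauss} we may take $V=O(G^2Td\log(1/\delta)/(\eps^2N))$. In the central model, each round releases a noisy sum over all users, and $V=O(G^2Td\log(1/\delta)/(\eps N)^2)$.

For smooth losses, omit the envelope. For strongly convex losses, take $\lambda=\alpha/G^2$ and use the second part of Theorem~\ref{thm:acsa}. The initial error is $O(G^2/\mu)$, and polynomially many users make $V\le\mu\alpha$.
\end{proof}

\section{Linear Models}\label{sec:linear}

Fix $A$, and let $p=24A$ and $\theta=2p+1$. Let $q$ be the largest prime with $8q^{3(p+1)}\le1/\alpha$. In this section we set
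\[
m=q^{p+1},\qquad k=\Big\lfloor\frac q{8\theta}\Big\rfloor,\qquad \ell=2(k\theta+1),\qquad \gamma=m^{-2}.
\]
By Bertrand's postulate, $m=\Theta(\alpha^{-1/3})$ and $k=\Theta(\alpha^{-1/(72A+3)})$, with constants depending on $A$. For small $\alpha$ we have $k\ge2$ and $p\le2\ell<q$.

\subsection{A Link from Reed--Solomon Codes}

A secret is an ordered tuple of $\ell$ distinct elements of $[m]$. Let $\Omega=\mathbb F_q^m\times\mathbb F_q^m$. To draw $(y,y')\sim P_{s,s'}$, pick a uniformly random polynomial $g$ over $\mathbb F_q$ with degree at most $p$ and $g(0)=0$. Set
\[
y_{s(r)}=g(r)-1,\qquad y'_{s'(r)}=g(\ell+r)+1\qquad(r\in[\ell]),
\]
and draw all other coordinates independently and uniformly.

\begin{lemma}\label{lem:rs}
This link is $(B,\sqrt B\,m^{-p/4})$-hiding for every $B\ge1$.
\end{lemma}

\begin{proof}
Let $\mathcal C\subset\mathbb F_q^{2\ell}$ be the linear code of all words $(g(1),\dots,g(2\ell))$. The values of $g$ at any $p$ distinct nonzero points are independent and uniform. So every nonzero $\xi\in\mathcal C^\perp$ has more than $p$ nonzero entries.

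For $\xi\in\mathbb F_q^{2\ell}$, let $\xi_{s,s'}\in\Omega$ have the entries of $\xi$ at the positions listed by $s$ and $s'$, and zeros elsewhere. Under $P_{s,s'}$, a character of $\Omega$ has mean zero unless its frequency is $\xi_{s,s'}$ for some $\xi\in\mathcal C^\perp$. Expanding $\psi$ in characters and using $\widehat\psi(0)=1$, we get
\[
\Big|\E_{P_{s,s'}}\psi-1\Big|\le\sum_{\xi\in\mathcal C^\perp\setminus\{0\}}|\widehat\psi(\xi_{s,s'})| .
\]
Suppose $\xi$ has $t_1$ nonzero entries in its first half and $t_2$ in its second, and let $t=t_1+t_2$. For random $s,s'$, the support of $\xi_{s,s'}$ is uniform among $\binom m{t_1}\binom m{t_2}\ge(m/\ell)^t$ possibilities. By Parseval's identity,
\[
\E_{s,s'}|\widehat\psi(\xi_{s,s'})|^2\le(\ell/m)^t\,\E_U\psi^2\le(q/m)^tB .
\]
At most $(2\ell q)^t\le q^{2t}$ words have $t$ nonzero entries. Since $m\ge q^{10}$,
\[
\E_{s,s'}\Big|\E_{P_{s,s'}}\psi-1\Big|
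\le\sqrt B\sum_{t>p}(q^5/m)^{t/2}
\le\sqrt B\sum_{t>p}m^{-t/4}
\le\sqrt B\,m^{-p/4}.\qedhere
\]
\end{proof}

\subsection{The Hard Instance}

We use one bias coordinate, with basis vector $e$, and $k+1$ blocks with basis vectors $e_{j,u}$ for $0\le j\le k$ and $u\in[m]$. The dimension is $1+(k+1)m\le1/\alpha$. Let $b_j=\sum_{u\in s_j}e_{j,u}$. Define $\chi:\mathbb F_q\to\{-1,0,1\}$ by $\chi(\pm1)=\pm1$ and $\chi=0$ elsewhere.

Every example has label $+1$ and feature vector $z/(2m)$, where $z$ is drawn as follows. Negating both the label and the features at random would balance the labels without changing the loss.
\begin{itemize}
\item With probability $1/2$, the vector $z$ is uniform among the $m+3$ \emph{public vectors}
\[
e,\qquad b_0-(\ell-1)e,\qquad(\ell+1)e-\sum_{u\in[m]}e_{k,u},\qquad e+m\,e_{k,u}\quad(u\in[m]).
\]
\item For each $j\in[k]$, with probability $1/(2k)$ we draw $(y,y')\sim P_{s_{j-1},s_j}$ and let
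\[
z=\theta e+\sum_{u\in[m]}\chi(y_u)\,e_{j-1,u}+\sum_{u\in[m]}\chi(y'_u)\,e_{j,u}.
\]
\end{itemize}
All these vectors have norm at most $2m$. Condition on which public vector or which index $j$ each user receives. The data then form a chain of length $k$ with $|J_i|\le1$.

\begin{lemma}\label{lem:margin}
For all secrets, the distribution is separable with margin $\gamma$. In particular $\min F=0$.
\end{lemma}

\begin{proof}
Let $\omega^*=e+\sum_{j=0}^kb_j$. Every public vector satisfies $\ip z{\omega^*}\ge1$.

Now take $z$ from link $j$. If $g=0$, then $\ip z{\omega^*}=\theta-\ell+\ell\ge1$. Otherwise $g$ is not constant, so it takes each value at most $p$ times. Then at most $p$ coordinates in each of $s_{j-1}$ and $s_j$ have feature $-1$, and $\ip z{\omega^*}\ge\theta-2p=1$.

Finally $\|\omega^*\|=\sqrt{1+(k+1)\ell}\le m/2$, so the margin after normalization is at least $m^{-2}$.
\end{proof}

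\subsection{The Lower Bound}

Write $w=\ip e\omega$ and $H(\omega)=\{u\in[m]:\ip{e_{k,u}}\omega\ge w/2\}$.

\begin{lemma}\label{lem:decode}
If $\Pr_z[\ip z\omega\le0]<1/(4m)$, then $|H(\omega)|\le2\ell+4$ and $H(\omega)$ contains an element of $s_k$.
\end{lemma}

\begin{proof}
Each public vector has probability at least $1/(4m)$, so all of them have positive inner product with $\omega$. With $t_j=\ip{b_j}\omega$, this says that
\[
w>0,\qquad t_0>(\ell-1)w,\qquad\sum_u\ip{e_{k,u}}\omega<(\ell+1)w,\qquad\ip{e_{k,u}}\omega>-w/m\quad\text{for all }u .
\]
The last two inequalities give $|H(\omega)|\,w/2-w<(\ell+1)w$, which is the first claim.

Next fix $j\in[k]$. With probability $q^{-p}/(2k)\ge1/(2m)$, the example comes from link $j$ and has $g=0$. On this event $\ip z\omega$ equals $\theta w-t_{j-1}+t_j$ plus the contribution of the coordinates outside $s_{j-1}$ and $s_j$. That contribution is symmetric about zero. If $\theta w-t_{j-1}+t_j$ were at most zero, we would have $\Pr_z[\ip z\omega\le0]\ge1/(4m)$.

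Hence $t_j>t_{j-1}-\theta w$ for every $j$, and so $t_k>(\ell-1-k\theta)w=\ell w/2$. One of the $\ell$ coordinates in $s_k$ must therefore exceed $w/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For small $\alpha$ we have $\alpha^{-1/(80A)}\le k-1$, so we may add empty rounds until $T=k-1$. If $|H(\omega)|\le2\ell+4$, let $\mathcal L(\omega)$ be the set of secrets that meet $H(\omega)$. Otherwise let it be empty. Its density in $\Sigma$ is at most $\rho=\ell(2\ell+4)/m$, which tends to zero with $\alpha$.

Lemma~\ref{lem:bounded} gives $B\le100e^2Nk$. By Lemma~\ref{lem:rs},
\[
NT\eta\le30\,(Nk)^{3/2}m^{-6A}=O\big(k^{3/2}\alpha^{A/2}\big),
\]
and this also tends to zero, because $k\le\alpha^{-1/75}$.

By Corollary~\ref{cor:guess}, for small $\alpha$ we have $s_k\notin\mathcal L(\omega)$ with probability at least $0.9$. Fix secrets for which this holds. On that event, Lemma~\ref{lem:decode} gives $\Pr_z[\ip z\omega\le0]\ge1/(4m)\ge2\alpha$, and hence
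\[
F(\omega)\ge\frac{\gamma}{4m}=\frac1{4m^3}\ge2\alpha .
\]
Lemma~\ref{lem:margin} completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}

Suppose each user $i$ has a \emph{reference strategy} that ignores the datum and whose likelihoods $R_i^t$ satisfy
\begin{equation}\label{eq:dom}
L_i^t(x)\le B_0R_i^t\qquad\text{for all $t$, $x$ and transcripts,}
\end{equation}
where $B_0\ge1$. Let each user, with probability $\zeta=1/(100N)$, follow the reference strategy throughout. The new likelihood $(1-\zeta)L_i^t(x)+\zeta R_i^t$ lies between $\zeta R_i^t$ and $B_0R_i^t$. So the new protocol is $100NB_0$-bounded, and its output changes by at most $1/100$ in total variation. It remains to arrange \eqref{eq:dom}.

\paragraph{Bounded messages.} The reference strategy sends uniformly random messages, and $B_0=2^{bT}$.

\paragraph{Local privacy.} Fix $x^\circ\in\Xi$. Modify user $i$ as follows: if its next message would make $L_i^t(x_i)>e^{\eps+1}L_i^t(x^\circ)$, it sends a new symbol $\bot$ instead. Once $\bot$ has appeared, all later messages are $\bot$ and the output is a fixed point of $\K$.

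The reference strategy picks $\tau$ uniformly in $[T+1]$. It follows the original protocol with datum $x^\circ$ before round $\tau$ and sends $\bot$ in round $\tau$. It obeys the same rule once $\bot$ has appeared.

Consider a transcript that the modified user $i$ can produce, in which it sends exactly $r$ messages other than $\bot$. Its modified likelihood is at most $e^{\eps+1}L_i^r(x^\circ)$. The reference likelihood is at least $L_i^r(x^\circ)/(T+1)$, from the choice $\tau=r+1$. So \eqref{eq:dom} holds with $B_0=(T+1)e^{\eps+1}$.

We now bound the probability of $\bot$ on a data set $S$. In the original protocol, let $E_i$ be the event that $L_i^t(x_i)>e^{\eps+1}L_i^t(x^\circ)$ for some $t$. Let $S'$ be $S$ with $x_i$ replaced by $x^\circ$. The probabilities of a transcript under $S$ and $S'$ differ only in the factor for user $i$. Summing over the shortest transcripts that witness $E_i$ gives $\Pr_S[E_i]\ge e^{\eps+1}\Pr_{S'}[E_i]$. By privacy,
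\[
{\Pr}_S[E_i]\le e^\eps\,{\Pr}_{S'}[E_i]+\delta\le e^{-1}\,{\Pr}_S[E_i]+\delta ,
\]
so $\Pr_S[E_i]\le2\delta$. The modification therefore changes the output by at most $2N\delta\le2/100$ in total variation. With the mixing step, the distance is at most $3/100$, and $B=100N(T+1)e^{\eps+1}$.

\paragraph{Noisy sums.} Let user $i$ send $\phi_{t,i}(x_i)+\mathcal N(0,\sigma^2I/N)$ in round $t$. The sum of these messages simulates the algorithm exactly. Apply Fact~\ref{fact:gauss} with sensitivity $2$, so that $\rho=2NT/\sigma^2$. This protocol is locally private with $\delta=1/(100N)$ and $\eps\le4NT/\sigma^2+\log(100N)$, and the previous case applies.

\medskip
In each of the three cases, substituting the definition of $W$ gives $\log B\le8TW^2$. \qed

\end{document}
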